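# A SHORT CONVERGENCE PROOF FOR A COMMON SOLUTION SCHEME, WITH A CORRECTED WEIGHT CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ogbuisi and Mewomo stated a strong convergence theorem for a Halpern-type scheme in a reflexive Banach space. The scheme involves countably many left Bregman strongly nonexpansive mappings, finitely many generalized mixed equilibrium problems and finitely many maximal monotone operators. The printed statement fails on the real line, because it bounds only the total weight of the mappings from below. We prove it when the weight of the anchor is asymptotically negligible compared with the weight of each mapping, which is weaker than the lower bound tacitly used in the original argument. No other hypothesis is strengthened, and strong nonexpansiveness is relaxed to relative nonexpansiveness. The proof consists of one averaged three point identity and one weak compactness argument, with no division into cases.

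**Key Words and Phrases:** Bregman distance, Halpern iteration, relatively nonexpansive mapping, maximal monotone operator, generalized mixed equilibrium problem, reflexive Banach space.

**2020 Mathematics Subject Classification:** 47H05, 47H09, 47J25.

## 1. Introduction

Let $C$ be a nonempty closed convex set in a real reflexive Banach space $E$ with dual $E^*$, and write $F(T)$ for the fixed point set of a mapping $T:C\to C$. Consider a bifunction $g:C\times C\to\mathbb R$ such that, for all $x,y,z\in C$,

(A1) $g(x,x)=0$;

(A2) $g(x,y)+g(y,x)\le 0$;

(A3) $\limsup_{t\downarrow0}g(x+t(z-x),y)\le g(x,y)$;

(A4) $g(x,\cdot)$ is convex and lower semicontinuous.

The sign in (A2) is misprinted in [13]; the form above is the one used there. Given a continuous monotone mapping $B:E\to E^*$ and a proper, convex, lower semicontinuous function $\varphi:C\to\mathbb R\cup\{+\infty\}$, put
$$G(x,y)=g(x,y)+\langle Bx,y-x\rangle+\varphi(y)-\varphi(x),\qquad x\in\operatorname{dom}\varphi,\ y\in C.\tag{1.1}$$
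The associated *generalized mixed equilibrium problem* has the solution set
$$EP(G)=\{p\in\operatorname{dom}\varphi:\ G(p,y)\ge0\ \ \forall y\in C\}.$$

Halpern [10] approximated fixed points by the anchored iteration $x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n$. Nilsrakoo and Saejung [12] treated a Halpern–Mann version for a relatively nonexpansive mapping in a uniformly convex, uniformly smooth space. Aoyama, Kimura and Kohsaka [1] extended this to strongly relatively nonexpansive sequences. Suantai, Cho and Cholamjiak [18] studied Halpern's method for a Bregman strongly nonexpansive mapping in a reflexive space.

Ogbuisi and Mewomo [13] worked with the following data. The terminology is recalled in Section 2.

(H1) The function $f:E\to\mathbb R$ is Legendre and strongly coercive. On bounded sets it is bounded, uniformly Fréchet differentiable and totally convex.

(H2) The bifunctions $G_1,\dots,G_N$ have the form (1.1), the operators $A_1,\dots,A_N:E\to2^{E^*}$ are maximal monotone, $T_1,T_2,\dots$ map $C$ into $C$, and
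$$\Omega:=\bigcap_{j=1}^\infty F(T_j)\cap\bigcap_{k=1}^N EP(G_k)\cap\bigcap_{i=1}^N A_i^{-1}(0)\neq\emptyset .$$

Starting from $u,x_1\in E$, their scheme is
$$\begin{cases}
y_n=Res^f_{\lambda_n^NA_N}\circ\cdots\circ Res^f_{\lambda_n^1A_1}x_n,\\[2pt]
u_n=Res^f_{G_N}\circ\cdots\circ Res^f_{G_1}y_n,\\[2pt]
x_{n+1}=\nabla f^*\Big(\alpha_n\nabla f(u)+\beta_n\nabla f(u_n)+\sum_{j=1}^\infty\gamma_{nj}\nabla f(T_ju_n)\Big).
\end{cases}\tag{1.2}$$
The parameters $\alpha_n,\beta_n,\gamma_{nj}\ge0$ and $\lambda_n^i>0$ are subject to

(i) $\alpha_n\to0$;

(ii) $\sum_n\alpha_n=\infty$;

(iii) $\alpha_n+\beta_n+\sum_j\gamma_{nj}=1$;

(iv) $\beta_n$ and $\sum_j\gamma_{nj}$ lie in a fixed interval $(a,b)$ with $0<a<b<1$;

(v) $\liminf_n\lambda_n^i>0$ for each $i$.

**Statement 1.1** ([13, Theorem 3.1]). *Assume (H1), (H2) and (i)–(v). If each $T_j$ is left Bregman strongly nonexpansive with $F(T_j)=\hat F(T_j)$, then $x_n\to Proj^f_\Omega u$ in norm.*

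As printed, this statement is false (Example 3.3). Condition (iv) allows an individual $T_j$ to have almost no weight, while the passage from (3.9) to (3.10) in [13] treats each $\gamma_{nj}$ as bounded away from zero as $n\to\infty$. We replace (iv) by

(iv′) $\alpha_n=o(\beta_n)$, and $\alpha_n=o(\gamma_{nj})$ for each fixed $j$.

Conditions (i), (iv) and the missing bound $\liminf_n\gamma_{nj}>0$ together imply (iv′). Theorem 3.1 therefore contains Statement 1.1 with that bound restored. Proposition 3.4 gives an estimate valid under the printed hypotheses alone.

The proofs in [13] and [1] first show that the iterates are bounded. They then use a subgradient estimate for a conjugate function to produce the term $\langle\nabla f(u)-\nabla f(z),x_{n+1}-z\rangle$ or its analogue, where $z$ is the projection of $u$. This term is controlled through strong nonexpansiveness and the variational characterization of $z$. The control is carried out twice, once for Xu's lemma [19] and once for Maingé's lemma [11]. Scalar lemmas such as those of Saejung and Yotkaew [17] and Barros et al. [3, Lemma 3.1] move the case analysis into a separate statement, but do not supply the other estimates.

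Here we use an identity in place of the convexity and subgradient estimates. Its extra terms are the Bregman distances between $x_{n+1}$ and the points being averaged. The distance to $u$ gives compactness and identifies the limit. The other distances show that the relevant weak cluster point is a common fixed point. This removes the preliminary boundedness proof, the conjugate estimate, the variational characterization, strong nonexpansiveness, and Maingé's lemma or any substitute for it.

The ingredients are known. The three point identity is due to Chen and Teboulle [8], and its averaged form is a version of the Bregman centroid identity (cf. [2]). Comparing the residual with $\alpha_n$ to avoid a case distinction is a device from the Hilbert space literature on proximal point and split feasibility methods, where ratio conditions like (iv′) also occur. Our last step is the elementary case of Xu's lemma. The contribution lies in combining these ideas through inequality (3.2). Every auxiliary lemma used in the convergence proof is proved below.

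## 2. Preliminaries

Assume (H1) from now on. Strong coercivity means that $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. We use the Legendre property only through two standard consequences of (H1): $f$ is strictly convex, and $\nabla f:E\to E^*$ is a bijection whose inverse is $\nabla f^*$, where $f^*$ is the Fenchel conjugate [4].

The *Bregman distance*
$$D(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$$
is nonnegative and vanishes only for $y=x$. The function $D(\cdot,x)$ is continuous and strictly convex. Its sublevel sets are bounded, hence weakly compact. It therefore has exactly one minimizer on any nonempty closed convex set $S$, the *Bregman projection* $Proj_S^fx$. Expanding the definition gives the *three point identity*
$$D(x,w)=D(x,v)+D(v,w)+\langle\nabla f(v)-\nabla f(w),x-v\rangle.\tag{2.1}$$

Total convexity and uniform Fréchet differentiability on bounded sets mean, respectively, that for every nonempty bounded $K\subset E$,
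$$\nu(K,t):=\inf\{D(y,x):x\in K,\ \|y-x\|=t\}>0\qquad(t>0),$$
$$\rho(K,t):=\sup\{D(y,x):x\in K,\ \|y-x\|=t\}=o(t)\qquad(t\downarrow0).$$

**Definition 2.1.** For $T:C\to C$, let $\hat F(T)$ be the set of weak limits of sequences $\{v_n\}\subset C$ with $\|v_n-Tv_n\|\to0$. We call $T$ *Bregman relatively nonexpansive* if $\hat F(T)=F(T)\ne\emptyset$ and
$$D(p,Tx)\le D(p,x)\qquad\forall x\in C,\ p\in F(T).\tag{2.2}$$
The mappings of Statement 1.1 are those which satisfy one further requirement: for $p\in F(T)$ and bounded $\{v_n\}\subset C$, the relation $D(p,v_n)-D(p,Tv_n)\to0$ forces $D(Tv_n,v_n)\to0$.

For a Bregman relatively nonexpansive $T$, the set $F(T)$ is closed and convex. Indeed, it equals $\{p\in C:D(p,Tx)\le D(p,x)\ \forall x\in C\}$, as the choice $x=p$ shows, and $D(p,Tx)-D(p,x)$ is continuous and affine in $p$.

The *resolvents* of a maximal monotone operator $A$ and of a bifunction (1.1) are defined by
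$$v=Res^f_{\lambda A}w\iff\nabla f(w)-\nabla f(v)\in\lambda Av,$$
$$v=Res^f_Gw\iff v\in\operatorname{dom}\varphi\ \text{ and }\ G(v,y)+\langle\nabla f(v)-\nabla f(w),y-v\rangle\ge0\ \ \forall y\in C.$$
The convergence proof uses only these relations. Remark 3.5 confirms that (1.2) is well defined.

The next two lemmas are standard in substance (cf. [7, 14] and [6, 15, 16], respectively).

**Lemma 2.2.** *If $\{v_n\}$ is bounded and $D(v_n,w_n)\to0$, then $\|v_n-w_n\|\to0$ and $\|\nabla f(v_n)-\nabla f(w_n)\|\to0$.*

*Proof.* Let $K$ consist of the points within distance $1$ of some $v_n$, and let $0<t\le1$. If $\|v_n-w_n\|>t$, take $m$ on the segment $[v_n,w_n]$ with $\|v_n-m\|=t$. Then $v_n-m$ is a positive multiple of $m-w_n$. By (2.1) and the monotonicity of $\nabla f$,
$$D(v_n,w_n)\ge D(v_n,m)\ge\nu(K,t)>0.$$
This can happen for only finitely many $n$, which proves the first assertion.

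Next put $x=v-h$ in (2.1), use $D(x,w)\ge0$, and take the supremum over $\|h\|=t$. This gives
$$t\,\|\nabla f(v)-\nabla f(w)\|\le\rho(K,t)+D(v,w)\qquad(v\in K,\ w\in E).\tag{2.3}$$
Hence $\limsup_n\|\nabla f(v_n)-\nabla f(w_n)\|\le\rho(K,t)/t$. Let $t\downarrow0$. $\square$

**Lemma 2.3.** *Let either $S=A^{-1}(0)$ and $R_n=Res^f_{\lambda_nA}$, with $A$ maximal monotone, $\lambda_n>0$ and $\liminf_n\lambda_n>0$, or $S=EP(G)$ and $R_n=Res^f_G$, with $G$ as in (1.1). Then:*

*(a) $S$ is closed and convex;*

*(b) $D(z,v)+D(v,w)\le D(z,w)$ whenever $z\in S$ and $v=R_nw$;*

*(c) if $v_n=R_nw_n\rightharpoonup p$ and $\|\nabla f(v_n)-\nabla f(w_n)\|\to0$, then $p\in S$.*

*Proof.* We start from Minty's description of the two solution sets:
$$\begin{aligned}A^{-1}(0)&=\{p\in E:\langle\eta,p-y\rangle\le0\ \text{ whenever }\eta\in Ay\},\\ EP(G)&=\{p\in C:G(y,p)\le0\ \ \forall y\in\operatorname{dom}\varphi\}.\end{aligned}\tag{2.4}$$
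The first line is immediate from maximal monotonicity. In the second, the inclusion $\subset$ holds because $G(x,y)+G(y,x)\le0$ on $\operatorname{dom}\varphi$. Conversely, let $p$ belong to the right-hand side, so that $\varphi(p)<\infty$. For $y\in\operatorname{dom}\varphi$, $0<t<1$ and $y_t=p+t(y-p)$,
$$0=G(y_t,y_t)\le tG(y_t,y)+(1-t)G(y_t,p)\le tG(y_t,y).$$
By (A3), the continuity of $B$ and the lower semicontinuity of $\varphi$, we get $G(p,y)\ge\limsup_{t\downarrow0}G(y_t,y)\ge0$. For the other $y\in C$ we have $G(p,y)=+\infty$. This proves (2.4), and (a) follows.

Now let $v=R_nw$ and $\xi=\nabla f(v)-\nabla f(w)$. The definition of the resolvent and monotonicity give, respectively,
$$\lambda_n\langle\eta,v-y\rangle\le\langle\xi,y-v\rangle\quad(\eta\in Ay),\qquad G(y,v)\le\langle\xi,y-v\rangle\quad(y\in\operatorname{dom}\varphi).\tag{2.5}$$
Taking $y=z$, and $\eta=0$ in the first inequality, gives $\langle\xi,z-v\rangle\ge0$. By (2.1), this is (b).

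In (c), the right-hand sides of (2.5) tend to $0$ along $v=v_n$. Since $\liminf_n\lambda_n>0$, $C$ is weakly closed and $G(y,\cdot)$ is weakly lower semicontinuous, the limit $p$ satisfies the corresponding condition in (2.4). $\square$

## 3. Main results

**Theorem 3.1.** *Assume (H1) and (H2), and let every $T_j$ be Bregman relatively nonexpansive. Suppose that the parameters satisfy (i), (ii), (iii), (iv′) and (v). Then, for all $u,x_1\in E$, the sequence $\{x_n\}$ given by (1.2) converges in norm to $Proj^f_\Omega u$.*

One admissible choice is $\alpha_n=\frac1{n+1}$, $\beta_n=\frac n{2(n+1)}$, $\gamma_{nj}=2^{-j}\beta_n$ and $\lambda_n^i=1$.

*Proof.* By Section 2, $\Omega$ is closed and convex. Put $z=Proj^f_\Omega u$ and $d_n=D(z,x_n)$. Let
$$x_n=w_n^0,\ w_n^1,\ \dots,\ w_n^{2N}=u_n$$
be the points produced successively by the $2N$ resolvents in (1.2).

*Step 1: the basic inequality.* Write (2.1) with $x=z$, $v=x_{n+1}$ and $w=u,\ u_n,\ T_ju_n$, and add with the weights $\alpha_n,\beta_n,\gamma_{nj}$. The duality terms cancel, because $\nabla f(x_{n+1})$ is the corresponding average of the $\nabla f(w)$. Thus
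$$\begin{aligned}
&d_{n+1}+\alpha_nD(x_{n+1},u)+\beta_nD(x_{n+1},u_n)+\sum_j\gamma_{nj}D(x_{n+1},T_ju_n)\\
&\qquad=\alpha_nD(z,u)+\beta_nD(z,u_n)+\sum_j\gamma_{nj}D(z,T_ju_n).
\end{aligned}\tag{3.1}$$
By (2.2), the right-hand side is at most $\alpha_nD(z,u)+(1-\alpha_n)D(z,u_n)$. In particular, both series converge. By Lemma 2.3(b), $D(z,u_n)\le d_n-\sum_{i=1}^{2N}D(w_n^i,w_n^{i-1})$. Therefore
$$d_{n+1}+\alpha_nD(x_{n+1},u)+r_n\le(1-\alpha_n)d_n+\alpha_nD(z,u),\tag{3.2}$$
where
$$r_n=\beta_nD(x_{n+1},u_n)+\sum_j\gamma_{nj}D(x_{n+1},T_ju_n)+(1-\alpha_n)\sum_{i=1}^{2N}D(w_n^i,w_n^{i-1})\ge0 .$$

*Step 2: for every $\varepsilon>0$ and all sufficiently large $n$,*
$$d_{n+1}\le(1-\alpha_n)d_n+\alpha_n\varepsilon.\tag{3.3}$$
Suppose that (3.3) fails for all $n$ in an infinite set $I$. Limits in this step are taken along $I$. For $n\in I$, (3.2) gives
$$\alpha_nD(x_{n+1},u)+r_n<\alpha_n\big(D(z,u)-\varepsilon\big).$$
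Hence $\alpha_n>0$, $r_n<\alpha_nD(z,u)$, and $x_{n+1}$ lies in the weakly compact set
$$L=\{x\in E:D(x,u)\le D(z,u)-\varepsilon\}.$$
Passing to an infinite subset of $I$, we may assume that $x_{n+1}\rightharpoonup p\in L$. From $r_n<\alpha_nD(z,u)$, (iv′) and (i) we obtain, for each $j$ and $i$,
$$D(x_{n+1},u_n)\to0,\qquad D(x_{n+1},T_ju_n)\to0,\qquad D(w_n^i,w_n^{i-1})\to0.$$

By Lemma 2.2, the first two limits give $u_n\rightharpoonup p$ and $\|u_n-T_ju_n\|\to0$. So $p\in\hat F(T_j)=F(T_j)$ for every $j$.

Now apply Lemma 2.2 to the third limit for $i=2N,\dots,1$ in turn, starting from $w_n^{2N}=u_n\rightharpoonup p$. It gives $w_n^i\rightharpoonup p$ and $\|\nabla f(w_n^i)-\nabla f(w_n^{i-1})\|\to0$ for every $i$. By Lemma 2.3(c), $p$ solves all the equilibrium problems and is a zero of all the operators.

Thus $p\in\Omega\cap L$. This is impossible, since $z$ minimizes $D(\cdot,u)$ on $\Omega$.

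*Step 3: conclusion.* If (3.3) holds for $n\ge m$, then iteration and (ii) give
$$d_{n+1}-\varepsilon\le(d_m-\varepsilon)\prod_{k=m}^n(1-\alpha_k)\longrightarrow0 .$$
As $\varepsilon$ is arbitrary, $D(z,x_n)\to0$. Lemma 2.2 with $v_n=z$ yields $x_n\to z$. $\square$

**Corollary 3.2.** *Statement 1.1 holds if, in addition, $\liminf_n\gamma_{nj}>0$ for each $j$. In particular, it holds for weights of the form $\gamma_{nj}=\gamma_nc_j$ with $c_j>0$ and $\sum_jc_j=1$. It also holds, with no additional condition on the weights, when all the $T_j$ coincide.*

*Proof.* The mappings are Bregman relatively nonexpansive. In the first situation, (i) and (iv) give (iv′). In the second, (iv) gives $\gamma_{nj}>ac_j$. In the third, replacing $\gamma_{nj}$ by $2^{-j}\sum_l\gamma_{nl}$ leaves (1.2) unchanged and reduces it to the second. $\square$

**Example 3.3** (failure of Statement 1.1). Let $E=C=\mathbb R$, $f(x)=x^2/2$ and $N=1$. Let $g,B,\varphi$ and $A_1$ vanish, so that both resolvents are the identity. Let $T_1x=0$, and let $T_jx=x$ for $j\ge2$. Each $T_j$ satisfies $\hat F(T_j)=F(T_j)$ and
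$$D(p,x)-D(p,T_jx)=D(T_jx,x)\qquad(p\in F(T_j)),$$
so it is left Bregman strongly nonexpansive. Here $\Omega=\{0\}$. Fix $c>0$ and set
$$\alpha_n=\frac1{4(c+1)n},\qquad\beta_n=\frac12,\qquad\gamma_{n1}=c\,\alpha_n,\qquad\gamma_{nj}=2^{1-j}\Big(\frac12-\frac1{4n}\Big)\quad(j\ge2),$$
with $\lambda_n^1=1$. All weights are positive and $\sum_j\gamma_{nj}=\frac12-\alpha_n$. So (i)–(v) hold with $a=\frac14$ and $b=\frac34$. For $u=1$ the scheme reads
$$x_{n+1}=\alpha_n+\big(1-(c+1)\alpha_n\big)x_n .$$
If $x_1=1/(c+1)$, the sequence is constant, and its limit is not in $\Omega$.

Since $c$ is arbitrary, the requirement $\alpha_n=o(\gamma_{nj})$ in Theorem 3.1 cannot be relaxed to $\limsup_n\alpha_n/\gamma_{nj}\le\theta$ for any $\theta>0$.

**Proposition 3.4.** *Assume only the hypotheses of Statement 1.1, and let $z=Proj^f_\Omega u$. Define $\Omega_0\supset\Omega$ by omitting from the intersection in (H2) those $F(T_j)$ for which $\alpha_n=o(\gamma_{nj})$ fails. Then*
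$$\limsup_{n\to\infty}D(z,x_n)\le\delta:=D(z,u)-\inf_{p\in\Omega_0}D(p,u).$$
*In particular, $x_n\to z$ if $\delta=0$.*

*Proof.* Follow the proof of Theorem 3.1 with $\varepsilon>\delta$, so that $L\cap\Omega_0=\emptyset$. Conditions (i) and (iv) give $\alpha_n=o(\beta_n)$. Step 2, applied only to the retained indices $j$, produces a point of $\Omega_0\cap L$ unless (3.3) holds for all large $n$. Step 3 then gives $\limsup_nd_n\le\varepsilon$. The last assertion follows from Lemma 2.2. $\square$

In Example 3.3 we have $\delta=\frac12$ and $D(z,x_n)=\delta/(c+1)^2$. Letting $c\downarrow0$ shows that $\delta$ cannot be replaced by a smaller fixed multiple of $\delta$.

**Remark 3.5** (the scheme is well defined). These facts are background to both [13] and the present paper, and are independent of the convergence argument.

(1) By (2.3) with $v=z$ and (2.2), $\sup_j\|\nabla f(T_ju_n)\|<\infty$ for each $n$. So the series in (1.2) converges absolutely.

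(2) Each resolvent has at most one value, because $A$ and $G$ are monotone and $\nabla f$ is strictly monotone. Under (H1), the resolvent $Res^f_{\lambda A}$ of a maximal monotone operator with a zero is defined on all of $E$ [5]. So is $Res^f_G$ when $G$ is real-valued and satisfies (A1)–(A4) [16].

(3) When $\varphi$ takes the value $+\infty$, the usual existence argument (cf. [6]) still applies. It uses Fan's lemma [9]: compact sets $K(y)$, indexed by the points of a nonempty subset of a Hausdorff topological vector space, have a common point if $\operatorname{conv}\{y_1,\dots,y_m\}\subset\bigcup_iK(y_i)$ for every finite choice of indices.

Fix $w\in E$, and let $H$ be the bifunction (1.1) with $\varphi+D(\cdot,w)$ in place of $\varphi$. For $y\in\operatorname{dom}\varphi$, the set $K(y)=\{v\in C:H(y,v)\le0\}$ is closed and convex. It is bounded, hence weakly compact, because $G(y,\cdot)$ has a continuous affine minorant and $f$ is strongly coercive. A convex combination $v=\sum_it_iy_i$ satisfies
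$$\sum_it_iH(y_i,v)\le\sum_{i,l}t_it_lH(y_i,y_l)\le0,$$
so it lies in some $K(y_i)$. Fan's lemma and (2.4) give a point $v\in EP(H)$. For $y\in\operatorname{dom}\varphi$ and $0<t<1$,
$$0\le H(v,v+t(y-v))\le tG(v,y)+D(v+t(y-v),w)-D(v,w).$$
Dividing by $t$ and letting $t\downarrow0$ shows that $v=Res^f_Gw$.

## 4. Applications

Two of the applications in [13] now take the following form.

### 4.1. Convex feasibility problem

**Theorem 4.1.** *Let $K_1,K_2,\dots$ be nonempty closed convex subsets of $C$, and let $T_j=Proj^f_{K_j}$, so that $F(T_j)=K_j$. Under (H1), (H2), (i)–(iii), (iv′) and (v), the sequence (1.2) converges in norm to $Proj^f_\Omega u$.*

*Proof.* Take $g=0$, $B=0$ and $\varphi$ the indicator function of $K_j$. Lemma 2.3(b) shows that the resulting resolvent is $Proj^f_{K_j}$ and satisfies (2.2). Since $T_j$ takes its values in the weakly closed set $K_j$, we have $\hat F(T_j)=K_j$. Theorem 3.1 applies. $\square$

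### 4.2. Zeroes of Bregman inverse strongly monotone operators

For $Q:E\to E^*$ put $Q^f=\nabla f^*\circ(\nabla f-Q)$, so that $F(Q^f)=Q^{-1}(0)$. The operator $Q$ is *Bregman inverse strongly monotone* if
$$\langle Qx-Qy,Q^fx-Q^fy\rangle\ge0\qquad\forall x,y\in E.\tag{4.1}$$

**Theorem 4.2.** *Let $C=E$ and $T_j=Q_j^f$, where each $Q_j:E\to E^*$ satisfies (4.1). Under (H1), (H2), (i)–(iii), (iv′) and (v), the sequence (1.2) converges in norm to $Proj^f_\Omega u$.*

*Proof.* Drop the index $j$ and note that $Qx=\nabla f(x)-\nabla f(Tx)$. If $Qp=0$, then (4.1) with $y=p$ and (2.1) give (2.2).

Suppose that $v_n\rightharpoonup p$ and $\|v_n-Tv_n\|\to0$. Then $D(Tv_n,v_n)\to0$ by uniform Fréchet differentiability, so $Qv_n\to0$ by Lemma 2.2. Passing to the limit in (4.1) with $x=v_n$ and $y=p$ gives $\langle\nabla f(p)-\nabla f(Tp),p-Tp\rangle\le0$. Hence $Tp=p$, and Theorem 3.1 applies. $\square$

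## References

[1] K. Aoyama, Y. Kimura, F. Kohsaka, *Strong convergence theorems for strongly relatively nonexpansive sequences and applications*, J. Nonlinear Anal. Optim., **3**(2012), 67-77.

[2] A. Banerjee, S. Merugu, I.S. Dhillon, J. Ghosh, *Clustering with Bregman divergences*, J. Mach. Learn. Res., **6**(2005), 1705-1749.

[3] P. Barros, V. Guigues, R. Behling, L.-R. Santos, *New operator designs for Halpern iterations with explicit rates under Hölder error bounds*, arXiv:2601.14451, 2026.

[4] H.H. Bauschke, J.M. Borwein, P.L. Combettes, *Essential smoothness, essential strict convexity, and Legendre functions in Banach spaces*, Commun. Contemp. Math., **3**(2001), 615-647.

[5] H.H. Bauschke, J.M. Borwein, P.L. Combettes, *Bregman monotone optimization algorithms*, SIAM J. Control Optim., **42**(2003), 596-636.

[6] E. Blum, W. Oettli, *From optimization and variational inequalities to equilibrium problems*, Math. Student, **63**(1994), 123-145.

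[7] D. Butnariu, A.N. Iusem, *Totally Convex Functions for Fixed Points Computation and Infinite Dimensional Optimization*, Kluwer Academic, Dordrecht, 2000.

[8] G. Chen, M. Teboulle, *Convergence analysis of a proximal-like minimization algorithm using Bregman functions*, SIAM J. Optim., **3**(1993), 538-543.

[9] K. Fan, *A generalization of Tychonoff's fixed point theorem*, Math. Ann., **142**(1961), 305-310.

[10] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc., **73**(1967), 957-961.

[11] P.E. Maingé, *Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization*, Set-Valued Anal., **16**(2008), 899-912.

[12] W. Nilsrakoo, S. Saejung, *Strong convergence theorems by Halpern-Mann iterations for relatively nonexpansive mappings in Banach spaces*, Appl. Math. Comput., **217**(2011), 6577-6586.

[13] F.U. Ogbuisi, O.T. Mewomo, *Convergence analysis of common solution of certain nonlinear problems*, Fixed Point Theory, **19**(2018), no. 1, 335-358.

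[14] S. Reich, S. Sabach, *A strong convergence theorem for a proximal-type algorithm in reflexive Banach spaces*, J. Nonlinear Convex Anal., **10**(2009), 471-485.

[15] S. Reich, S. Sabach, *Two strong convergence theorems for a proximal method in reflexive Banach spaces*, Numer. Funct. Anal. Optim., **31**(2010), 22-44.

[16] S. Reich, S. Sabach, *Two strong convergence theorems for Bregman strongly nonexpansive operators in reflexive Banach spaces*, Nonlinear Anal., **73**(2010), 122-135.

[17] S. Saejung, P. Yotkaew, *Approximation of zeros of inverse strongly monotone operators in Banach spaces*, Nonlinear Anal., **75**(2012), 742-750.

[18] S. Suantai, Y.J. Cho, P. Cholamjiak, *Halpern's iteration for Bregman strongly nonexpansive mappings in reflexive Banach spaces*, Comput. Math. Appl., **64**(2012), 489-499.

[19] H.K. Xu, *Iterative algorithms for nonlinear operators*, J. London Math. Soc., **66**(2002), 240-256.
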